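# How Much Can a Bregman Distance Enhance Bilevel Optimization? Tight Iteration Bounds for the Best Mirror Functions on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The BiO-BreD methods of Huang, Li, Gao and Huang solve nonconvex–strongly-convex bilevel problems over a compact convex set by mirror steps. Their analysis admits any sequence of $\rho$-strongly convex mirror functions with step size at most $3\rho/(4L_F)$, where $L_F=\Theta(\kappa^3)$ is the smoothness constant of the hyper-objective and $\kappa$ is the condition number. We determine how many outer iterations this rule requires when the mirror functions are the best possible ones, chosen with full knowledge of the problem. Suppose that the outer dimension $d\ge2$ is fixed, there is no regularizer, hypergradients are exact, and the diameter and initial gap are at most one. Then, for $\kappa\ge3$ and small $\epsilon$, the worst-case number of iterations needed to bring the squared gradient mapping below $\epsilon$ is

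$$\Theta\Big(\min\big\{\kappa^3/\epsilon,\ (\kappa^6/\epsilon)^{1-\frac1{2d}}\big\}\Big).$$

The lower bound is geometric and hides no information from the method. It also holds with an $\ell_1$ regularizer and with stochastic hypergradients of mean-square error $O(\epsilon)$. The upper bound is an existence result, attained by quadratic mirror functions that depend on the whole instance.

## 1 Introduction

Hyperparameter optimization and meta-learning lead to problems of the form

$$
\begin{aligned}
\min_{x\in\mathcal X\subset\mathbb R^d}\ & F(x)+h(x),\qquad F(x)=f(x,y^*(x)), &&\text{(Outer)}\\
\text{s.t. }\ & y^*(x)=\arg\min_y g(x,y), &&\text{(Inner)}
\end{aligned}\tag{1}
$$

where $\mathcal X$ is compact and convex, $h$ is convex, and $g(x,\cdot)$ is strongly convex. Huang et al. [1] proposed three methods for (1): BiO-BreD, SBiO-BreD and ASBiO-BreD. Each forms an estimate $w_t$ of $\nabla F(x_t)$ and sets

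$$x_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle w_t,x\rangle+h(x)+\frac1\gamma D_{\psi_t}(x,x_t)\Big\},\qquad 0<\gamma\le\frac{3\rho}{4L_F}.\tag{2}$$

Here $D_{\psi_t}$ is the Bregman distance of a $\rho$-strongly convex mirror function $\psi_t$. All three convergence theorems of [1] impose this step-size bound, and all allow $\psi_t$ to change arbitrarily with $t$.

Those theorems give one guarantee for all mirror functions, so they leave open how much a good choice can gain. Oracle lower bounds do not settle this. They work by hiding the instance, whereas a mirror function is meant to encode what is known about it. We therefore let $\psi_t$ depend on all of $f$ and $g$.

Let $D$ bound the diameter of $\mathcal X$ and let $\Delta$ bound the initial gap. The answer is governed by

$$T_d=\min\Big\{\frac{\kappa^3\Delta}{\epsilon},\ \Big(\frac{\kappa^6D^2}{\epsilon}\Big)^{1-\frac1{2d}}\Big\}.\tag{3}$$

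**Table 1.** Bounds for reaching squared stationarity $\epsilon$, with unit gap and, where the domain is bounded, unit diameter.

| Setting | Reference | Dimension | Counted | Bound |
|---|---|---|---|---|
| Step (2), exact $w_t$, Euclidean $\psi_t$ | [1] | any | iterations | $O(\kappa^3/\epsilon)$ |
| Deterministic black-box methods | [5] | grows with $1/\epsilon$ | oracle calls | $\Omega(\kappa^{5/2}/\epsilon)$ |
| Black-box methods, fixed $\kappa$ | [12] | fixed $d$ | queries to $F,\nabla F$ | $O(\epsilon^{-d/(d+2)})$ |
| Step (2), **every** choice of $\psi_t$ | Theorem 1 | fixed $d\ge2$ | iterations | $\Omega(T_d)$ |
| Step (2), **best** choice, $h=0$, exact $w_t$ | Theorem 2 | fixed $d\ge2$ | iterations | $O(T_d)$ |

The contributions are as follows. Constants depend on $d$, and the lower bound assumes $\kappa\ge3$, $\Delta\le\kappa D$ and small $\epsilon$.

(i) We construct an explicit instance on which every run of (2) with mean-square hypergradient error $O(\epsilon)$ needs $\Omega(T_d)$ iterations. Already for $d=2$, no mirror functions give an $O(\kappa^2/\epsilon)$ iteration bound for the Euclidean gradient mapping.

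(ii) For $h=0$ and exact hypergradients, we prove that every instance admits quadratic mirror functions that finish in $O(T_d)$ iterations. Thus the best attainable rate in fixed dimension is $T^{-2d/(2d-1)}$, compared with the guarantee $T^{-1}$ in [1]. In the plane it is $T^{-4/3}$.

The bounds count outer iterations under the step-size rule in (2). We do not claim that the mirror functions in (ii) can be computed cheaply.

## 2 Related Works

### 2.1 Bilevel Optimization Methods and Lower Bounds

Ghadimi and Wang [2] and Ji et al. [3] developed the hypergradient analysis on which [1] builds. In the squared-norm convention, Ji [4] proved an $\Omega(\kappa^{3/2}/\epsilon)$ oracle lower bound. Chen, Ji and Zhang [5] raised it to $\Omega(\kappa^{5/2}/\epsilon)$, against an upper bound of $\tilde O(\kappa^{7/2}/\epsilon)$. Stochastic first-order lower bounds appear in [6, 7].

These lower bounds use high-dimensional chains in the manner of Carmon et al. [8], and they do not constrain a method that knows the instance. We borrow from [4, 5] the idea of letting the inner solution magnify $x$.

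### 2.2 Bregman Distance-Based Methods and Descent Paths

The analysis of (2) follows Ghadimi, Lan and Zhang [9]. Dragomir et al. [10] proved lower bounds for convex Bregman methods in which the adversary chooses the mirror function. Cartis, Gould and Toint [11] showed that the rate $1/T$ is essentially sharp for steepest descent on an unbounded domain. With a bounded gap but no diameter bound, that rate is optimal for black-box methods when $d\ge7$ [15].

On a cube, black-box methods are faster. They need $O(\epsilon^{-d/(d+2)})$ queries [12], improved to $\tilde O(\epsilon^{-(d-1)/(d+1)})$ in [13] and to $\Theta(\epsilon^{-1/4})$ for $d=2$ in [14]. All these exponents are below $1-\frac1{2d}$. The obstruction in Theorem 1 is therefore stronger than the information-theoretic one.

The closest ideas are lower bounds on the shape of a path. Jarre [16] showed that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock function need exponentially many pieces in the dimension. Our nested rotations resemble the nested oscillations of that function. Allamigeon, Gaubert and Vandame [17] proved a lower bound for interior point methods that holds for every self-concordant barrier.

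Our upper bound balances a net against gradient steps, as Vavasis [12] does, and finds curves by slicing a filling, an idea from quantitative topology [18]. We know of no earlier matching bounds for the best mirror functions in smooth nonconvex optimization.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or operator norms. $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $N_{\mathcal X}(x)$ is the normal cone. We write $\operatorname{osc}_E F=\max_EF-\min_EF$. A *triangle* is the convex hull of three points, which may be collinear or equal. The positive constants $c,C$ depend only on $d$ and may change from line to line.

### 3.2 Assumptions

We use the assumptions of [1], with the regularity constants normalized to one.

**Assumption 1.** $g(x,\cdot)$ is $1/\kappa$-strongly convex.

**Assumption 2.** $\|\nabla_yf\|\le1$ and $\|\nabla^2_{xy}g\|\le1$. Each of $\nabla_xf$, $\nabla_yf$, $\nabla_xg$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ is $1$-Lipschitz in $x$ and in $y$.

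**Assumption 3.** $\mathcal X$ is compact and convex with diameter at most $D$, $h=0$, and $F(x_0)-\min_{\mathcal X}F\le\Delta$.

**Lemma 1** ([2, Lemma 2.2]; [1, Lemma 2]). *Under Assumptions 1 and 2, $\nabla F$ is $L_F$-Lipschitz with $L_F=(1+\kappa)^3$.*

An *admissible run* is any sequence generated from $x_0$ by (2), with arbitrary vectors $w_t$ and arbitrary continuously differentiable $\rho$-strongly convex functions $\psi_t$. The run is *exact* if $w_t=\nabla F(x_t)$ for all $t$.

## 4 Hard Instances and Optimal Mirror Functions

### 4.1 A Hard Instance for All Mirror Functions

A winding valley alone does not suffice, because a well-chosen metric lets the iterates stay high on its walls, where the gradient is large. We alternate winding tubes with almost flat layers. Each layer forces the run down to the floor of the next tube.

**The twist.** Let $k=d-1$, let $B$ be the closed unit ball of $\mathbb R^k$, and let $m\ge1$. For $1\le i\le k-1$, let $\Theta_i$ rotate coordinates $(i,i+1)$ of $p\in\mathbb R^k$ by the angle

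$$\theta_i(p)=mp_{i+2}\quad(i\le k-2),\qquad \theta_{k-1}(p)=m\|p\|^2.$$

Put $\Theta=\Theta_{k-1}\circ\cdots\circ\Theta_1$. For $k=1$ this is the identity.

**The layers.** Let $b=1/(8\sqrt k)$ and $\beta=b^2/12$. Define

$$a(s)=\beta+\sin^2\pi s,\qquad \nu(s)=\Big(\frac58-\frac14\sin2\pi s\Big)\frac{(1,\dots,1)}{\sqrt k},$$

$$\Psi(q,s)=a(s)\|q-\nu(s)\|^2-\beta s.$$

Given $r>0$ and an integer $M\ge1$, write $x=(mr\,p,\ rs)$ and set

$$\mathcal X=\{x:p\in B,\ 0\le s\le2M\},\qquad F(x)=\ell r^2\,\Psi(\Theta(p),s),\qquad x_0=0.\tag{4}$$

Here $\ell=c_0\kappa^3$, where $c_0\in(0,1)$ is a small constant depending on $d$.

**The bilevel problem.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $x\in\mathbb R^d$ and $y=(u,v)\in\mathbb R^d\times\mathbb R$, put

$$P(x)=\ell r^2\chi(\|p\|^2)\,a(s)\|\Theta(p)-\nu(s)\|^2,\qquad E(y)=\chi\Big(\frac v{\kappa r}\Big)P\Big(\frac{2u}\kappa\Big),$$

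$$f(x,y)=v-\beta\ell r\,x_d,\qquad g(x,y)=\frac{\|u\|^2+(v-E(y))^2}{\kappa}-\langle x,u\rangle,\tag{5}$$

where $x_d=rs$ is the last coordinate of $x$.

### 4.2 Choosing the Mirror Functions

In this subsection, rescale the problem so that $\rho=\gamma=1$, $\nabla F$ is $1$-Lipschitz, and $\operatorname{diam}\mathcal X\le1$. For $x,x'\in\mathcal X$, call $x\to x'$ a *move* if

$$F(x)-F(x')\ge2\|x-x'\|^2.$$

Every move with $x'\ne x$ is a step of the mirror iteration (Lemma 5). Its mirror function is $\psi(\xi)=\frac12\xi^\top H\xi$, where $H$ is given by the symmetric rank-one formula

$$H=I+\frac{\zeta\zeta^\top}{\langle\zeta,x-x'\rangle},\qquad \zeta=\nabla F(x)-(x-x').\tag{6}$$

Let $\mathcal R_n(x)$ be the set reachable from $x$ in $n$ moves. It is compact and increases with $n$. Define

$$\eta(x,n)=F(x)-\min_{\mathcal R_n(x)}F,\qquad x^+=\mathcal P_{\mathcal X}\big(x-\tfrac13\nabla F(x)\big),$$

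$$S(x)=\operatorname{dist}\big(0,\nabla F(x)+N_{\mathcal X}(x)\big).$$

**Algorithm 1: selection of moves with full knowledge of $F$**

1. Input: $\delta\in(0,1]$. Let $n_*$ be the least power of $4$ with $n_*\ge\delta^{-2(d-1)/d}$. Set $z_0=x_0^+$ and $j=0$.
2. If at most $n_*$ applications of $x\mapsto x^+$ lead from $z_j$ to a point with $S\le\delta$, follow them and stop.
3. Otherwise choose $n_j\in\{n_*,4n_*,16n_*,\dots\}$ to maximize $\eta(z_j,n)/n^4$.
4. Go in $n_j$ moves to a minimizer $z_{j+1}$ of $F$ on $\mathcal R_{n_j}(z_j)$. Call this *stage $j$*. Increase $j$ and return to step 2.

## 5 Complexity Analysis

The proofs are in Appendix A. We first fix the convergence metric.

The metric in [1] is the generalized gradient $\mathcal G_t$, which is the displacement of an exact mirror step divided by $\gamma$. Multiplying both $\psi_t$ and $\gamma$ by a constant leaves the iterates unchanged but divides $\mathcal G_t$ by that constant. To compare different mirror functions, we use the Euclidean version

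$$G(x)=L_F\big(x-\mathcal P_{\mathcal X}(x-\nabla F(x)/L_F)\big).$$

Nonexpansiveness and the optimality condition of the projection give

$$\|G(x)\|\le S(x),\qquad S\big(x-G(x)/L_F\big)\le2\|G(x)\|.\tag{7}$$

We prove the lower bound for the weaker criterion $G$ and the upper bound for the stronger criterion $S$.

### 5.1 Lower Bound for All Mirror Functions

**Theorem 1.** *For every $d\ge2$ there is $c>0$ with the following property. Suppose that*

$$\kappa\ge3,\qquad \Delta\le\kappa D,\qquad 0<\sqrt\epsilon\le c\min\{\Delta/D,\ \kappa^3D\}.\tag{8}$$

*Then there is an instance satisfying Assumptions 1–3, with linear $f$, smooth $g$ and inner dimension $d+1$, on which every admissible run with*

$$T+\frac1\epsilon\sum_{t=0}^{T-1}\|w_t-\nabla F(x_t)\|^2\le c\,T_d$$

*has $\|G(x_t)\|^2>4\epsilon$ for all $t\le T$.*

**Remark 1.** The statement holds path by path. Suppose a random run satisfies $\frac1T\sum_{t<T}\mathbb E\|w_t-\nabla F(x_t)\|^2\le A\epsilon$ and $T\le cT_d/(2+2A)$. Markov's inequality then gives $\mathbb E\min_{t\le T}\|G(x_t)\|^2\ge2\epsilon$. This applies to each of the three algorithms of [1] whenever its estimator has that accuracy, even if $\psi_t$ depends on the samples.

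**Remark 2.** For $D=\Delta=1$ and $\epsilon\ge\kappa^{6-6d}$, we have $T_d=\kappa^3/\epsilon$. Hence the count $O(\kappa^2/\epsilon)$ in [1, Remark 1] does not carry over to $G$ or $S$. That count concerns $\mathcal G_t$ with $\rho^2$ of order at least $\kappa$, so it benefits from the scaling described above. The inequalities in the theorems of [1] are not contradicted.

**Remark 3.** Theorem 1 also holds for $h=\alpha\|x\|_1$, with $G$ read as the proximal gradient mapping. Translate the instance so that $\mathcal X$ lies in the positive orthant, and subtract $\alpha\sum_ix_i$ from $f$. On $\mathcal X$ this term cancels $h$, and Assumption 2 is unaffected.

### 5.2 Upper Bound for the Best Mirror Functions

**Theorem 2.** *Let $d\ge2$ and let Assumption 3 hold. Put $\Lambda=\rho/\gamma$, and suppose that $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal X$. For every $\epsilon>0$ there are matrices $H_t\succeq\rho I$, each a perturbation of $\rho I$ of rank one, such that the mirror iteration with $w_t=\nabla F(x_t)$ and $\psi_t(x)=\frac12x^\top H_tx$ reaches $S(x_T)^2\le\epsilon$ with*

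$$T\le C\Big(1+\min\Big\{\frac{\Lambda\Delta}\epsilon,\ \Big(\frac{\Lambda^2D^2}{\epsilon}\Big)^{1-\frac1{2d}}\Big\}\Big).$$

**Remark 4.** The same iterates can be produced from estimates with $\|w_t-\nabla F(x_t)\|<\frac\Lambda2\|x_{t+1}-x_t\|$, by using $w_t$ in (6). We do not bound the inner work needed for this accuracy.

### 5.3 The Optimal Iteration Complexity

For an instance, let $T^*(\epsilon)$ be the least $T$ for which some exact admissible run has $\|G(x_T)\|^2\le\epsilon$.

**Theorem 3.** *Let $d\ge2$ and assume (8). The supremum of $T^*(\epsilon)$ over all instances satisfying Assumptions 1–3 lies between $cT_d$ and $CT_d$.*

This follows from Theorem 1 and from Theorem 2 with $\Lambda=4L_F/3$, since (8) implies $T_d\ge1$.

## 6 Conclusions

For unregularized problems in fixed dimension, and in the range (8), the best mirror functions allowed by the step-size rule of BiO-BreD need $\Theta(T_d)$ exact outer iterations. They reduce the exponent in the $O(1/\epsilon)$ guarantee by exactly $1/(2d)$ at high accuracy, and cannot improve on $\kappa^3/\epsilon$ at moderate accuracy. It remains open whether the upper bound holds for every nonsmooth convex $h$, and whether an inexpensive rule for choosing $\psi_t$ attains it.

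## References

[1] F. Huang, J. Li, S. Gao, H. Huang. Enhanced bilevel optimization via Bregman distance. NeurIPS, 2022. arXiv:2107.12301.

[2] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[3] K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.

[4] K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656.

[5] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[6] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[7] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[8] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

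[9] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program., 2016.

[10] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. Math. Program., 2022.

[11] C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim., 2010.

[12] S. Vavasis. Black-box complexity of local minimization. SIAM J. Optim., 1993.

[13] S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[14] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[15] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[16] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw., 2013.

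[17] X. Allamigeon, S. Gaubert, N. Vandame. No self-concordant barrier interior point method is strongly polynomial. STOC, 2022.

[18] S. Semmes. Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincaré inequalities. Selecta Math., 1996.

[19] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc., 1993.

[20] F. Browder. On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math., 1960.

## Appendix A. Detailed Complexity Analysis

We use two classical facts.

**Fact A** (Bates [19]). If $\phi:\mathbb R^2\to\mathbb R$ has a Lipschitz gradient, then its critical values have Lebesgue measure zero.

**Fact B** (the one-dimensional case of Browder's theorem [20]). Suppose a continuous function on a square is greater than $v$ on the left side and less than $v$ on the right side. Then its $v$-level set contains a compact connected set that meets the top and bottom sides.

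### A.1 Analysis of the Lower Bound

**Lemma 2.** *The map $\Theta$ is a smooth norm-preserving diffeomorphism with the following properties.*

*(a) $\|\nabla^j\Theta\|\le Cm^j$ on $2B$ for $0\le j\le3$, and $\|\nabla(\Theta^{-1})\|\le(3m)^{k-1}$ on $B$.*

*(b) Suppose a path $p(\cdot)$ in $B$ goes from $\|p\|\le1/2$ to $\|p\|\ge3/4$, and all coordinates of $q=\Theta(p)$ stay at least $b$. Then its length is at least $cm^{k-1}$.*

*Proof.* The angle $\theta_i$ is unchanged by $\Theta_1,\dots,\Theta_i$. Hence $\Theta_i^{-1}$ is the rotation by $-\theta_i$, and its derivative has norm at most $1+2m$ on $B$. For the same reason, $\Theta(p)$ is a product of rotation matrices applied to $p$, with all angles evaluated at the original point $p$. Differentiating this product proves (a).

For (b), the length is at least $1/4$, so we may assume $k\ge2$ and $m\ge4\pi/b$. Coordinate $i+1$ is untouched before the $i$-th rotation, and coordinate $i$ is untouched after it. Therefore

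$$p_{i+1}=-q_i\sin\theta_i\qquad\text{whenever }\cos\theta_i=0.$$

Suppose $\theta_i$ changes by at least $bm$ over a time interval, and consider its first visits to successive points of $\pi/2+\pi\mathbb Z$. Between these visits, $p_{i+1}$ crosses $[-b,b]$. This gives at least $bm/\pi-2\ge bm/(2\pi)$ crossings on nonoverlapping subintervals.

Along the whole path, $\theta_{k-1}$ changes by at least $5m/16\ge bm$. For $i\le k-2$, each crossing by $p_{i+2}$ changes $\theta_i$ by at least $2bm$. By downward induction, $p_2$ makes at least $(bm/2\pi)^{k-1}$ crossings, each of length at least $2b$. ∎

**Lemma 3.** *If $\kappa\ge3$, $\kappa^2r\le1$ and $c_0$ is small enough, then (5) satisfies Assumptions 1 and 2, and its hyper-objective on $\mathcal X$ is (4).*

*Proof.* By Lemma 2(a), $\|\nabla^jP\|\le Cc_0\kappa^3r^{2-j}$ on $\mathbb R^d$ for $0\le j\le3$. Put $R=\kappa r$, so that $\kappa R\le1$. Then

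$$\|\nabla^jE\|\le Cc_0\kappa R^{2-j}\le Cc_0R^{1-j}.$$

The function $U=E^2-2vE$ vanishes for $|v|\ge2R$, so the product rule gives $\|\nabla^jU\|\le Cc_0\kappa R^{3-j}$. Choose $c_0$ so that

$$|P|\le R,\qquad \|\nabla^2U\|\le1,\qquad \|\nabla^3U\|\le\kappa.$$

Since $g=(\|y\|^2+U(y))/\kappa-\langle x,u\rangle$, we have $\kappa^{-1}I\preceq\nabla^2_{yy}g\preceq3\kappa^{-1}I\preceq I$, and this Hessian is $1$-Lipschitz. The remaining conditions are immediate.

At $u=\kappa x/2$ and $v=P(x)$, the term $\|u\|^2/\kappa-\langle x,u\rangle$ is minimal and $v-E(y)=0$. This point is therefore $y^*(x)$. Substituting it into $f$ gives (4). ∎

**Lemma 4.** *There is $c_1\in(0,1]$, depending only on $d$, such that $S(x)\ge c_1\kappa^3rm^{-k}$ at every $x\in\mathcal X$ with $s<2M$.*

*Proof.* Let $q=\Theta(p)$ and $\xi=\nu'(s)+\frac2\beta(\nu(s)-q)$. If $\|q\|=1$, then $\langle q,\xi\rangle\le\frac\pi2-\frac1{4\beta}<0$. Thus $(\xi,1)$ lies in the tangent cone of $B\times[0,2M]$. The derivative of $\Psi$ in this direction is

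$$\big(a'(s)-4a(s)/\beta\big)\|q-\nu(s)\|^2-\beta\le-\beta,$$

because $a'\le\pi$ and $a\ge\beta$.

Pull this direction back to $\mathcal X$. By Lemma 2(a), we obtain a vector in the tangent cone of norm at most $Crm^k$, along which $F$ has derivative at most $-\beta\ell r^2$. Its inner product with every normal vector is nonpositive, so $S(x)\ge\beta\ell r^2/(Crm^k)$. ∎

**Proof of Theorem 1.**

*Parameters.* Put

$$\Delta_0=\frac{\epsilon T_d}{\kappa^3}=\min\Big\{\Delta,\ \kappa^3D^2\Big(\frac{\sqrt\epsilon}{\kappa^3D}\Big)^{1/d}\Big\},$$

$$r=\frac{\Delta_0}{4\kappa^3D},\qquad M=\Big\lfloor\frac D{4r}\Big\rfloor,\qquad m^k=\frac{c_1\kappa^3r}{5\sqrt\epsilon}.$$

For small $c$, condition (8) gives $m\ge1$, $r\le D/4$ and $\kappa^2r\le1$. Also $r^d\le(D/4)^d\sqrt\epsilon/(\kappa^3D)$, which gives $mr\le D/4$. Hence $\operatorname{diam}\mathcal X\le2mr+2Mr\le D$. The initial gap is at most $(1+2M)\beta\ell r^2\le\kappa^3r^2M\le\Delta$. With Lemma 3, Assumptions 1–3 hold. Moreover,

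$$\kappa^6r^2M\ge\kappa^6rD/8=\epsilon T_d/32.\tag{9}$$

*The first half of $\mathcal X$ contains no approximately stationary point.* By Lemma 4, $S\ge5\sqrt\epsilon$ wherever $s<2M$. Suppose $s(x)\le M$ and $\|G(x)\|\le2\sqrt\epsilon$. Then $\|G(x)\|/L_F<r$, so the point $x-G(x)/L_F$ has $s<2M$. By (7) it has $S\le4\sqrt\epsilon$, a contradiction. It remains to bound the time needed to reach $s=M$.

*An inequality for all mirror functions.* Optimality in (2) and strong convexity give

$$\langle w_t,x_t-x_{t+1}\rangle\ge\frac\rho\gamma\|x_{t+1}-x_t\|^2\ge\frac43L_F\|x_{t+1}-x_t\|^2.$$

Interpolate the iterates linearly to a path $x(t)$, $t\in[0,T]$. Let $e(t)=\|w_{\lfloor t\rfloor}-\nabla F(x_{\lfloor t\rfloor})\|$. By Lemma 1 and Young's inequality, at noninteger times,

$$\frac{d}{dt}F(x(t))\le-\frac{L_F}3\|\dot x\|^2+e\|\dot x\|\le-\frac{L_F}6\|\dot x\|^2+\frac{3e^2}{2L_F}.\tag{10}$$

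*The cost of one period.* Suppose the path reaches $s=M$. Let $t_j$ be the first time at which $s=j$, and let $I_j=[t_j,t_{j+1}]$ for $0\le j<M$. We claim that

$$\epsilon|I_j|+\int_{I_j}e^2\ge c\kappa^6r^2.\tag{11}$$

This is clear if $\frac3{2L_F}\int_{I_j}e^2>\beta\ell r^2$, so assume otherwise.

Since $a(j)=\beta$, we have $\Psi\le4\beta-\beta j$ at time $t_j$. By (10), $\Psi\le5\beta-\beta j$ throughout $I_j$. Since $s\le j+1$ on $I_j$, the point $q=\Theta(p)$ satisfies

$$a(s)\|q-\nu(s)\|^2\le6\beta.$$

Choose a subinterval on which $s$ goes from $j+\frac14$ to $j+\frac34$ and stays between these values. There $a\ge\frac12$, so $\|q-\nu(s)\|\le b$. All coordinates of $q$ are then at least $b$, and $\|p\|=\|q\|$ goes from at most $\frac12$ to at least $\frac34$. By Lemma 2(b),

$$\int_{I_j}\|\dot x\|\ge crm^k.$$

At time $t_{j+1}$ we have $\Psi\ge-\beta(j+1)$. Integrating (10) gives $\frac{L_F}6\int_{I_j}\|\dot x\|^2\le6\beta\ell r^2$, and so $\int_{I_j}\|\dot x\|^2\le r^2$. Cauchy–Schwarz now gives $|I_j|\ge cm^{2k}$. By the choice of $m$, this proves (11).

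Summing (11) and using (9), every run that reaches $s=M$ satisfies $\epsilon T+\int_0^Te^2\ge c\,\epsilon T_d$. The theorem follows with a smaller $c$. ∎

### A.2 Analysis of the Upper Bound

Divide lengths by $D$ and values of $F$ by $\Lambda D^2$. This gives the normalization of Section 4.2, with target $S\le\delta=\sqrt\epsilon/(\Lambda D)$. Mirror matrices for the normalized problem are multiplied by $\rho$ to return to the original one.

Taylor expansion at $\bar x=\sum_i\lambda_ia_i$ shows that every convex combination of points of $\mathcal X$ satisfies

$$\Big|F(\bar x)-\sum_i\lambda_iF(a_i)\Big|\le\tfrac12\operatorname{diam}(\{a_i\})^2.\tag{12}$$

**Lemma 5.**

*(a) Every move with $x'\ne x$ is a mirror step with the matrix (6).*

*(b) $F$ is nonincreasing along the segment of a move $x\to x'$, and that segment lies in $\mathcal R_1(x)$.*

*(c) $x\to x^+$ is a move, $S(x^+)\le4\|x-x^+\|$, and $F(x^+)\le F(z)+2\|z-x\|^2$ for all $z\in\mathcal X$.*

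*Proof.* Put $u=x-x'$. Smoothness gives $\langle\nabla F(x),u\rangle\ge\frac32\|u\|^2$, so $\langle\zeta,u\rangle\ge\frac12\|u\|^2>0$. Thus $H\succeq I$ and $Hu=\nabla F(x)$. The feasible point $x'$ is therefore the unconstrained minimizer of the mirror subproblem. This proves (a).

The derivative of $\lambda\mapsto F(x-\lambda u)$ on $[0,1]$ is $\|u\|^2$-Lipschitz and has mean at most $-2\|u\|^2$. It is therefore nonpositive. Also,

$$F(x)-F(x-\lambda u)\ge\big(2\lambda-\tfrac12\lambda(1-\lambda)\big)\|u\|^2\ge2\lambda^2\|u\|^2,$$

which proves (b).

For (c), the inclusion $3(x-x^+)-\nabla F(x)\in N_{\mathcal X}(x^+)$ gives the bound on $S$. With smoothness, it also gives $F(x)-F(x^+)\ge\frac52\|x-x^+\|^2$. Finally, $x^+$ minimizes $F(x)+\langle\nabla F(x),z-x\rangle+\frac32\|z-x\|^2$ over $z\in\mathcal X$, and this model lies between $F(z)$ and $F(z)+2\|z-x\|^2$. ∎

In particular,

$$S(x^+)>\delta\quad\Longrightarrow\quad F(x)-F(x^+)\ge\delta^2/8.\tag{13}$$

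Define the *weight* of a triangle $\triangle\subset\mathcal X$ to be $(\operatorname{diam}\triangle)^2+\operatorname{osc}_\triangle F$. The next two lemmas show that reachable sets spread along most level curves in a union of triangles of small total weight.

**Lemma 6.** *A triangle $\triangle$ of weight $\omega$ contains countably many compact sets $Q$, called cells, with numbers $\omega_Q$ satisfying $\sum_Q\omega_Q\le C\omega$, such that:*

*(a) $\operatorname{osc}_QF\le\omega_Q$;*

*(b) if $x,x'\in Q$, $n\ge1$ and $F(x)-F(x')\ge\omega_Q/n$, then $x'\in\mathcal R_n(x)$;*

*(c) for almost every $v$, finitely many cells cover $\triangle\cap\{F=v\}$.*

*Proof.* We may assume $\omega>0$. If the vertices are $a_0,a_1,a_2$, set

$$\varphi(\xi)=a_0+\sin^2\xi_1\,\big(a_1-a_0+\sin^2\xi_2\,(a_2-a_1)\big),\qquad \phi=F\circ\varphi.$$

The map $\varphi$ sends all of $\mathbb R^2$ into $\triangle$, and sends $[0,2]^2$ onto $\triangle$. For each edge vector $e$, the mean value theorem and smoothness give $|\langle\nabla F,e\rangle|\le\omega$ on $\triangle$. The function $\langle\nabla F(\varphi(\xi)),e\rangle$ is also $C\omega$-Lipschitz in $\xi$. Hence, for some $W=C\omega$, the gradient $\nabla\phi$ is bounded by $W$ and is $W$-Lipschitz, and $\varphi$ is $\sqrt W$-Lipschitz.

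Call a closed dyadic subsquare of $[0,2]^2$, with center $\bar\xi$ and diameter $\varrho$, *regular* if $\|\nabla\phi(\bar\xi)\|\ge4W\varrho$. The cells are the images under $\varphi$ of the maximal regular squares, with $\omega_Q=18W\varrho^2$. These squares have disjoint interiors, so $\sum_Q\omega_Q\le144W$.

(a) The whole square is not regular, so each maximal regular square has a nonregular parent. The parent's center is a corner of the square. Thus $\|\nabla\phi\|\le9W\varrho$ on the square, and the oscillation is at most $9W\varrho^2$.

(b) Rotate coordinates so that $\nabla\phi(\bar\xi)$ points along the first axis, and put

$$\Gamma(\xi)=\big(\phi(\xi)/\|\nabla\phi(\bar\xi)\|,\ \xi_2\big).$$

On the disc of radius $2\varrho$ about $\bar\xi$, we have $\|\nabla\Gamma-I\|\le\frac12$. So $\Gamma$ is injective there, with a $2$-Lipschitz inverse. By the contraction principle, its image contains the disc of radius $\varrho$ about $\Gamma(\bar\xi)$. That disc contains the image of the square.

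Take preimages $\xi,\xi'$ of $x,x'$ in the square. Divide the segment from $\Gamma(\xi)$ to $\Gamma(\xi')$ into $n$ equal parts, and apply $\varphi\circ\Gamma^{-1}$ to the division points. Consecutive points have squared distance at most $9W\varrho^2/n^2$. Between them, $F$ falls by $(F(x)-F(x'))/n\ge18W\varrho^2/n^2$. They therefore form $n$ moves.

(c) By Fact A, almost every $v$ is a regular value of $\phi$. For such $v$, $\|\nabla\phi\|$ is bounded away from zero on the compact set $[0,2]^2\cap\{\phi=v\}$. All sufficiently small dyadic squares meeting this set are regular, so finitely many maximal regular squares cover it. ∎

**Lemma 7.** *Let $\mathcal K\subset\mathcal X$ be a finite union of triangles of total weight $\omega$. For any $x\in\mathcal X$ and integers $t_0\ge0$, $n\ge1$, there are an integer $t\in[t_0,t_0+n^2]$ and a set $V\subset\mathbb R$ of measure at most $C\omega/n$ such that*

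$$(\mathcal K\cap\{F=v\})\setminus\mathcal R_t(x)\quad\text{is compact for every }v\notin V.$$

*Proof.* Pool the cells of all the triangles, and let $t_i=t_0+in$ for $0\le i\le n$. Let $b_Q(i)$ be the maximum of $F$ on $Q\cap\mathcal R_{t_i}(x)$, or $\min_QF$ if that set is empty.

The sequence $b_Q(i)$ is nondecreasing, with total increase at most $\omega_Q$. Hence some $i\ge1$ satisfies

$$\sum_Q\big(b_Q(i)-b_Q(i-1)\big)\le\frac1n\sum_Q\omega_Q.$$

Take $t=t_i$. Let $V$ be the union of the intervals $[b_Q(i-1)-\omega_Q/n,\ b_Q(i)]$ and the null sets from Lemma 6(c). Its measure is at most $2\sum_Q\omega_Q/n$.

Let $v\notin V$, and suppose that $Q\cap\{F=v\}$ meets $\mathcal R_t(x)$. Then $v\le b_Q(i)$, and so

$$\min_QF\le v<b_Q(i-1)-\omega_Q/n.$$

Thus $b_Q(i-1)$ is attained at a point of $Q\cap\mathcal R_{t_{i-1}}(x)$. By Lemma 6(b), all of $Q\cap\{F=v\}$ lies in $\mathcal R_t(x)$.

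Consequently $\mathcal K\cap\{F=v\}$ is a finite union of compact sets, each of which is contained in $\mathcal R_t(x)$ or disjoint from it. ∎

**The stages of Algorithm 1.** Lemma 5(c) gives $F(z_0)-\min F\le2$. Whenever step 3 is reached, (13) gives $\eta(z_j,n_*)\ge n_*\delta^2/8$. So the maximum in step 3 is attained. Writing $\eta_j=F(z_j)-F(z_{j+1})$, maximality implies

$$\eta_j\ge\Big(\frac{n_j}{n_*}\Big)^4\frac{n_*\delta^2}8,\qquad \eta(z_j,An_j)\le A^4\eta_j\quad(A=1,4,16,\dots).\tag{14}$$

The algorithm therefore stops after a finite number $J$ of stages. The *scale* of stage $j$ is the number $r_j\in2^{\mathbb Z}$ with $16r_j^2\le\eta_j<64r_j^2$. Note that $r_j<1$.

**Nets.** For each scale $r$, intersect $\mathcal X$ with the closed cubes of diameter $r$ in a grid. In each nonempty piece, choose a maximizer and a minimizer of $F$, and call these the *net points*. Assign each $z\in\mathcal X$ to a piece containing it, and write $z^\uparrow$ and $z^\downarrow$ for that piece's maximizer and minimizer.

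Let $\mathcal T_r$ be the family of triangles of diameter at most $5r$ whose vertices are net points. Then $|\mathcal T_r|\le Cr^{-d}$. A *net path* is a polygonal path through net points with edges of length at most $3r$.

Any two net paths with the same endpoints are homotopic in $\bigcup\mathcal T_r$, with endpoints fixed. To see this, fill the resulting closed polygon by a continuous map of a disc into the convex set $\mathcal X$. Triangulate the disc, keeping the polygon's vertices, so finely that every triangle has an image of diameter at most $r$. Move each vertex image to a nearest net point and extend affinely. This maps the disc into $\bigcup\mathcal T_r$. Each original edge has been replaced by a path with the same ends whose vertices lie within $r$ of that edge. Any three of these vertices span a member of $\mathcal T_r$, so the replacement is homotopic to the edge.

Sample the segment $[z_0,z_J]$ at spacing at most $r$, and round the samples to net points. This gives a net path $\sigma_r$ from $z_0^\uparrow$ to $z_J^\downarrow$ with at most $2/r$ edges. We use the same $\sigma_r$ for all stages of scale $r$. Its edges are degenerate members of $\mathcal T_r$.

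Call $\triangle\in\mathcal T_{r_j}$ *close to stage $j$* if

$$\big|\min_\triangle F-F(z_j)\big|\le C_1r_j^2,$$

where $C_1$ is the constant chosen in the next proof.

**Lemma 8.** *For every stage $j$, at least one of the following holds:*

*(i) at least $\sqrt{n_j}$ members of $\mathcal T_{r_j}$ are close to stage $j$;*

*(ii) some edge of $\sigma_{r_j}$ is close to stage $j$.*

*Proof.* Write $n,\eta,r$ for $n_j,\eta_j,r_j$. Let $I$ be the middle third of $[F(z_{j+1}),F(z_j)]$, and let $z_j=u_0\to\dots\to u_n=z_{j+1}$ be the moves of the stage. By Lemma 5(b), the polygon through these points lies in $\mathcal R_n(z_j)$.

*Step 1: deform the polygon to a net path.* For $1\le i\le\log_2\sqrt n$ and each multiple $l$ of $2^i$ with $0\le l<n$, take the *dyadic triangle* with vertices $u_l,u_{l+2^{i-1}},u_{l+2^i}$. By Cauchy–Schwarz and the definition of a move, its squared diameter is at most $2^{i-1}(F(u_l)-F(u_{l+2^i}))$. By (12), its weight is at most $2^{i+1}(F(u_l)-F(u_{l+2^i}))$. The dyadic triangles therefore have total weight at most $4\sqrt n\,\eta$.

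Across these triangles, the polygon deforms to the polygon through every $\sqrt n$-th vertex. The latter has $\sqrt n$ edges and length at most $\sqrt{n\eta/2}\le6r\sqrt n$. Subdivide it into at most $7\sqrt n$ edges of length at most $r$. Round the vertices to net points within distance $r$, using $z_j^\uparrow$ and $z_{j+1}^\downarrow$ at the ends. Each edge and its rounded version bound a quadrilateral, which we split into two triangles. This gives at most $14\sqrt n$ *connecting triangles*, each of diameter at most $3r$.

*Step 2: find level curves that reach $\sigma_r$.* By Lemma 5(b), the polygon of the earlier stages lies in $\{F\ge F(z_j)\}$. Sample it at spacing at most $r$ and replace each sample $z$ by $z^\uparrow$. This gives a net path from $z_0^\uparrow$ to $z_j^\uparrow$. Append the segment $[z_j^\uparrow,z_j]$. By (12), along the resulting path,

$$F\ge F(z_j)-\tfrac92r^2>\max I.$$

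Using minimizers in the same way gives a path from $z_{j+1}$ through $z_{j+1}^\downarrow$ to $z_J^\downarrow$ on which $F<\min I$. Join the two paths by the polygon of stage $j$, and call the result $\alpha$. Every point of $\alpha$ with value in $I$ lies in $\mathcal R_n(z_j)$.

Let $\mathcal K$ be the union of the members of $\mathcal T_r$, the dyadic triangles and the connecting triangles. By Step 1 and the property of net paths, $\alpha$ is homotopic to $\sigma_r$ in $\mathcal K$, with endpoints fixed. Apply Fact B to the composition of $F$ with this homotopy. For every $v\in I$, we obtain a compact connected set

$$Z_v\subset\mathcal K\cap\{F=v\}$$

that meets both $\mathcal R_n(z_j)$ and $\sigma_r$.

*Step 3: trim the triangles.* Suppose (i) fails. Let $\triangle$ be a connecting triangle or a close member of $\mathcal T_r$, and let $\hat F$ be the linearization of $F$ at one of its vertices. Then $|F-\hat F|\le\frac{25}2r^2$ on $\triangle$. The polygon

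$$\{z\in\triangle:\operatorname{dist}(\hat F(z),I)\le\tfrac{25}2r^2\}$$

contains $\triangle\cap F^{-1}(I)$ and has at most five vertices. It is therefore a union of at most three triangles, each of weight at most $|I|+75r^2\le6\eta$.

Let $\mathcal K'$ be the union of these trimmed triangles and the dyadic triangles. Its total weight is at most $C\sqrt n\,\eta$, where $C$ does not depend on $C_1$.

Apply Lemma 7 to $\mathcal K'$ with $x=z_j$, $t_0=n$, and a large constant multiple of $\sqrt n$ in place of its parameter $n$. The exceptional set then has measure less than $|I|=\eta/3$. We obtain a power of four $A$, depending only on $d$ and not on $C_1$, together with $t\in[n,An-1]$ and $v\in I$ such that

$$Y=(\mathcal K'\cap\{F=v\})\setminus\mathcal R_t(z_j)\quad\text{is compact.}$$

*Step 4: the whole level curve is reachable.* Set $C_1=64A^4+50$. Call $\triangle\in\mathcal T_r$ *deep* if $\min_\triangle F<F(z_j)-C_1r^2$.

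If $z\in\triangle\cap\mathcal R_t(z_j)$, then $z^+\in\mathcal R_{An}(z_j)$. By (14) and Lemma 5(c),

$$F(z_j)-64A^4r^2\le F(z^+)\le\min_\triangle F+50r^2.$$

Hence no deep triangle meets $\mathcal R_t(z_j)$.

Every member of $\mathcal T_r$ that meets $\{F=v\}$ is close or deep. Thus $Z_v$ is covered by $\mathcal K'$ and the deep triangles. It follows that $Z_v\setminus\mathcal R_t(z_j)$ is the intersection of $Z_v$ with the union of $Y$ and the deep triangles, and so it is compact. The set $Z_v\cap\mathcal R_t(z_j)$ is compact and nonempty. Since $Z_v$ is connected, $Z_v\subset\mathcal R_t(z_j)$.

Some edge of $\sigma_r$ therefore contains a point of $\mathcal R_t(z_j)$ with value $v$. This edge is not deep, so it is close to stage $j$. ∎

**Proof of Theorem 2.** By (13), the moves $x\to x^+$ alone reach the target within $1+8\Lambda\Delta/\epsilon$ steps. For the other bound we may assume $\delta\le1$ and use Algorithm 1, which makes at most $1+n_*+\sum_{j<J}n_j$ moves.

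Fix a scale $r$. The values $F(z_j)$ at distinct stages of this scale differ by at least $16r^2$. Each member of $\mathcal T_r$ is therefore close to at most $C$ of these stages. Counting the members of $\mathcal T_r$ and the edges of $\sigma_r$ gives

$$\sum_{j:\ r_j=r,\ \text{(i) holds}}\sqrt{n_j}\le Cr^{-d},\qquad \#\{j:r_j=r,\ \text{(ii) holds}\}\le C/r.$$

Put $r_*=\delta\sqrt{n_*/512}$. By (14), $r_j>r_*$ and $n_j\le n_*(r_j/r_*)^{1/2}$. Using Lemma 8 and summing over dyadic scales,

$$\sum_{j<J}n_j\le C\sum_{r>r_*}\Big[\sqrt{n_*}\Big(\frac r{r_*}\Big)^{1/4}r^{-d}+n_*\Big(\frac r{r_*}\Big)^{1/2}r^{-1}\Big]\le C\Big(\frac{\sqrt{n_*}}{r_*^d}+\frac{n_*}{r_*}\Big).$$

Here $\sqrt{n_*}=\Theta(\delta^{-(d-1)/d})$ and $r_*=\Theta(\delta^{1/d})$. Both terms are $O(\delta^{-2+1/d})$, and so is $1+n_*$.

Delete the moves that stay in place, and realize the others as mirror steps by Lemma 5(a). Substituting $\delta=\sqrt\epsilon/(\Lambda D)$ completes the proof. ∎
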